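\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\CR}{{\tt CR}}
\newcommand{\vdp}{V^{\tt dp}}
\newcommand{\vce}{V^{\tt ce}}
\newcommand{\vvm}{V^{\tt vm}}
\newcommand{\tf}{\tilde f}

\title[Large-supply prophet inequalities for XOS buyers]{Large-Supply I.I.D. Prophet Inequalities for XOS Buyers via Variance Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the i.i.d.\ multiunit prophet inequality with many resources. A seller has $k$ copies of each of $d$ items. Buyers arrive with i.i.d.\ XOS valuations from a known distribution with finite mean, and each has use for at most $L\le d$ items. A static policy is known to earn a $1-1/\sqrt{2\pi k}$ fraction of the prophet's welfare. We determine the optimal coefficient of $1/\sqrt k$, as $k\to\infty$, in two regimes.

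If $L\log^4(dk)=o(k)$, an online policy earns a $1-(\kappa+o(1))/\sqrt k$ fraction, where $\kappa=\sigma_*/\sqrt{2\pi}=0.1890\ldots$ and $\sigma_*\in(0,\frac12)$ solves $1-2\sigma=e^{-2-2\sigma}$. If also $L\to\infty$, no online policy has a smaller coefficient. If instead $L/(k\log k)\to\infty$, the static coefficient $1/\sqrt{2\pi}=0.3989\ldots$ is optimal. For unrestricted XOS valuations, the optimal coefficient thus passes from $\kappa$ to $1/\sqrt{2\pi}$ when the number of items crosses the number of copies, up to logarithmic factors. The coefficient $\kappa$ is approached by a version of the certainty-equivalent heuristic with a different feedback gain. Its analysis needs no tail, smoothness or non-degeneracy condition.
\end{abstract}

\maketitle

\section{Introduction}

Prophet inequalities measure the welfare that a seller loses by allocating online rather than in hindsight. In advertising and revenue management every resource comes in many copies, and the main question is how fast this loss vanishes as the supply grows.

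We consider the following problem. A seller has $k$ copies of each of $d$ items. Then $n$ buyers arrive one at a time, with valuations drawn independently from a known distribution $F$. The seller sees each valuation and irrevocably gives the buyer a set of items, with at most one copy of each. Valuations are XOS, a class that includes all monotone submodular valuations, and each buyer has use for at most $L\le d$ items. The case $d=1$ is the $k$-selection problem, $L=1$ is edge-weighted matching with capacities $k$, and $L=d$ is a general XOS combinatorial auction. Let $\CR_k(d,L)$ be the worst case, over $n$ and $F$, of the ratio between the expected welfare of the best online policy and that of a prophet who sees all the valuations in advance.

Our starting point is the work of Kong and Murthy \cite{KM} on $d=1$. They fix a distribution with extreme value index $\gamma\in(0,1)$ and let $n\to\infty$. Both the optimal policy and the certainty-equivalent (CE) heuristic then have ratio $1-\gamma(1-\gamma)\frac{\log k}{2k}+O(1/k)$. They point out that the dependence of the worst-case ratio on $k$ is not understood explicitly, and they ask for sharp instance-dependent results with multi-dimensional budgets. We take up the worst-case question for multi-dimensional budgets, where it turns out to have a closed-form answer.

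\subsection{Known worst-case approximation guarantees}
For $d=k=1$ the optimal ratio is about $0.745$ \cite{HK,CFHOV}. For $d=1$ and general $k$, a static threshold guarantees
\begin{equation}\label{eq:static}
1-\frac{k^ke^{-k}}{k!}\ \ge\ 1-\frac1{\sqrt{2\pi k}};
\end{equation}
see \cite{Yan,AM}. Better guarantees for small $k$ have been computed from linear programs \cite{JMZ} and from systems of differential equations \cite{BPV,MGLP}. These methods use the quantiles of a scalar reward.

With many resources, the standard approach is to round a fluid (ex ante) relaxation. This gives the asymptotic ratio $1-1/\sqrt{2\pi k}$ for stochastic AdWords \cite{DSA}, and it gives \eqref{eq:static} for i.i.d.\ XOS buyers (Lemma \ref{lem:static}). For $k=1$ this is the ratio $1-1/e$; see \cite{EHKS,EH} for its role with XOS buyers in random order. Large supply with non-identical buyers is studied in \cite{Alaei,CDHW}. No policy can beat \eqref{eq:static} against the fluid benchmark, even for $d=1$ \cite{JMZ}. An improvement must therefore use the fact that the prophet also suffers from random demand.

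Re-solving policies have much smaller regret when the distribution has finite support or suitable regularity \cite{JK,AG,BBP,CW}. Those bounds are not uniform over distributions. Scarce marginal buyers can make the regret polynomially large \cite{AG,BKK}.

\subsection{Results on the optimal competitive ratio}

\subsubsection{A sharp constant for small bundles}
Our main result, Theorem \ref{thm:small}, states that
\[
\CR_k(d,L)\ \ge\ 1-\frac{\kappa+o(1)}{\sqrt k},\qquad \kappa=0.1890\ldots,
\]
whenever $k\to\infty$ and $L\log^4(dk)=o(k)$. Equality holds if also $L\to\infty$. Adaptivity thus removes a little more than half of the loss in \eqref{eq:static}, and no more. The hard instances have unweighted gross substitutes valuations.

\subsubsection{A sharp constant for large bundles}
Some condition on $L$ is necessary. Theorem \ref{thm:large} shows that the coefficient in \eqref{eq:static} is optimal against the prophet when $L/(k\log k)\to\infty$. If $d$ is polynomial in $k$ and $L\to\infty$, the two theorems determine the optimal coefficient outside a polylogarithmic window around $L=k$.

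\subsubsection{A discussion of the assumptions}
The guarantee is uniform in $n$ and $F$, and $F$ may depend on $n$ and $k$ in any way. It is asymptotic in $k$, and we do not claim an improvement for small $k$. For bounded $L$ the guarantee holds, but we do not claim that $\kappa$ is optimal.

\subsection{Results on re-solving and the CE heuristic}
The CE heuristic re-solves the fluid problem after spreading its surplus inventory over the remaining horizon. Our policy instead rescales the surplus so that \emph{its budget fluctuates as much as the total demand seen by the prophet}. We call this variance matching. Up to lower-order terms, the fluid value at this random budget is on average at least the prophet's welfare, so the only remaining loss comes from selling out near the end. The change of gain matters: the usual CE heuristic has a worst-case coefficient above $0.227$ already for $d=1$ (Proposition \ref{prop:ce}).

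The analysis has two difficulties. First, the prophet can fit $d$ dual prices to the sample. We control this by adding noise to the input of those prices, following the principle that differential privacy implies generalization \cite{DFH,BNS}. Second, a small change of budget may change the bundle of almost every buyer, and with it the covariance of demand. We show that the smoothed fluid value is nearly linear in the directions of such changes. Lindeberg's replacement method (see \cite{Chatterjee}) then compares the policy with the prophet. Our hard instances use the scarce marginal buyers of \cite{AG,BKK}, combined with a majorization constraint in one case and with a random code in the other.

\subsubsection*{Paper organization}
Section \ref{sec:prelim} introduces the fluid relaxation and the constant $\kappa$. Sections \ref{sec:opt} and \ref{sec:vm} state the results on the optimal policy and on re-solving. Section \ref{sec:key} proves the central comparison with the prophet, and Section \ref{sec:end} concludes. The remaining proofs are in the appendices.

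\section{Preliminaries}\label{sec:prelim}

We write $\one$ for the all-ones vector, $1_S$ for the indicator vector of $S\subseteq[d]$, and $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and $\ell_\infty$ norms. The variable $N$ is standard normal, with density $\phi$ and distribution function $\Phi$.

\begin{definition}
A valuation $v$ is \emph{XOS with bundle size $L$} if $v(S)=\max_{a\in\mathcal A}a\cdot1_S$ for a finite set $\mathcal A\subset\R_+^d$ of vectors, called clauses, each with at most $L$ nonzero entries.
\end{definition}

We assume $0<\E v([d])<\infty$. Let $\mu$ be the prophet's expected welfare and $\vdp$ the supremum of the expected welfare over randomized online policies. Then $\CR_k(d,L)=\inf_{n,F}\vdp/\mu$. If $n\le k$, every buyer can receive every item, so we assume $n>k$.

\subsection{The fluid relaxation}
A \emph{rule} is a randomized map from a valuation $v$ to a set $S$. For $b\in\R_+^d$ let
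\[
G(b)=\max\{\,n\E v(S):\ n\E 1_S\le b\,\},
\]
where the maximum is over rules. It is attained, by weak* compactness. Fix an optimal rule $S^b$ for each $b$. After deleting useless items, $S^b$ has at most $L$ elements. We call $S^0:=S^{k\one}$ the \emph{reference rule} and put $p=\E1_{S^0}$.

For a price vector $q\ge0$ let $u(q)=\max_S\{v(S)-q\cdot1_S\}$. The function $G$ is concave and nondecreasing. If $b$ has positive entries, Lagrangian duality gives
\begin{equation}\label{eq:dual}
G(b)=\min_{q\ge0}\{q\cdot b+n\E u(q)\}.
\end{equation}
Any supergradient $q^b$ of $G$ at $b$ attains this minimum, and $S^b$ almost surely maximizes $v(S)-q^b\cdot1_S$. For every realization and every $q\ge0$, the prophet's welfare is at most
\begin{equation}\label{eq:weak}
k|q|_1+\sum_{i=1}^nu_i(q).
\end{equation}
In particular $\mu\le G(k\one)$. The following fact is standard.

\begin{lemma}\label{lem:static}
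Let each buyer request the set $S^0$ and receive the requested items that are still in stock. The expected welfare is at least $(1-1/\sqrt{2\pi k})\,G(k\one)$.
\end{lemma}

\begin{proof}
Each buyer requests item $j$ with probability at most $k/n$. So the expected fraction of buyers who find $j$ in stock is at least $\E\min\{\mathrm{Bin}(n,k/n),k\}/k$. This is at least its Poisson counterpart, the left side of \eqref{eq:static}. Availability is independent of the current buyer. Bound that buyer's value from below by a clause attaining $v(S^0)$, and sum over items and buyers.
\end{proof}

\subsection{The constant $\kappa$}
Define the increasing function $\sigma:[0,\infty)\to[0,\frac12)$ by $t=-\sigma(t)-\frac12\log(1-2\sigma(t))$. It satisfies
\begin{equation}\label{eq:ode}
(\sigma^2)'=1-2\sigma,\qquad\sigma(0)=0.
\end{equation}
We set
\[
\sigma_*=\sigma(1)=0.47376\ldots,\qquad \kappa=\frac{\sigma_*}{\sqrt{2\pi}}=0.1890\ldots.
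\]
As motivation, consider a Brownian motion pushed towards zero by the drift $-Y_t/\sigma(t)$. Its position $Y_t$ has variance $\sigma(t)^2$, so the drift is standard normal at every time. The constant $\kappa$ is the expected final shortage $\E Y_1^-$.

\section{Optimal Asymptotic Competitive Ratio}\label{sec:opt}

In all statements $k\to\infty$, and $1\le L\le d$ may depend on $k$.

\subsection{A sharp characterization for small bundles}

\begin{theorem}\label{thm:small}
If $L\log^4(dk)=o(k)$, then
\[
\CR_k(d,L)\ge1-\frac{\kappa+o(1)}{\sqrt k}.
\]
If in addition $L\to\infty$, then equality holds.
\end{theorem}

The guarantee comes from the policy of Section \ref{sec:vm}. The matching impossibility result needs only simple valuations.

\begin{proposition}\label{prop:hard}
There are numbers $\delta_d\to0$ with the following property. For each fixed $d\ge2$ and all large $k$, there is an instance with valuations of the form $v(S)=\min\{|S\cap A|,m\}$ for which
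\[
\frac{\vdp}{\mu}\le1-\frac{\kappa-\delta_d-o(1)}{\sqrt k}.
\]
\end{proposition}

Taking $L=1$ in Theorem \ref{thm:small} gives a result for matching.

\begin{corollary}
Consider edge-weighted online matching with known i.i.d.\ arrivals and $d=\exp(o(k^{1/4}))$ offline vertices of capacity $k$. Some online policy earns at least a $1-(\kappa+o(1))/\sqrt k$ fraction of the expected offline optimum.
\end{corollary}

\subsection{A sharp characterization for large bundles}

\begin{theorem}\label{thm:large}
If $L/(k\log k)\to\infty$, then
\[
\CR_k(d,L)=1-\frac{1+o(1)}{\sqrt{2\pi k}}.
\]
\end{theorem}

Taking $L=d$ in the two theorems locates the transition.

\begin{corollary}
For unrestricted XOS valuations on $d$ items,
\[
\lim_{k\to\infty}\sqrt k\,\bigl(1-\CR_k(d,d)\bigr)=
\begin{cases}
\kappa,&\text{if } d\to\infty\text{ and }d=o(k/\log^4k),\\
1/\sqrt{2\pi},&\text{if } d/(k\log k)\to\infty.
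\end{cases}
\]
\end{corollary}

\section{Variance Matching and the CE Heuristic}\label{sec:vm}

\subsection{The policy and its competitive ratio}
Fix $\eps\in(0,\frac14)$. Call step $i$ \emph{active} if $\eps n+1\le i\le(1-\eps)n$. Define deterministic numbers by $\sigma_0=0$ and
\begin{equation}\label{eq:gain}
\lambda_i=\begin{cases}1/\sigma_{i-1},&i\text{ active},\\0,&\text{otherwise},\end{cases}
\qquad
\sigma_i^2=\Bigl(1-\frac{\lambda_i}{n}\Bigr)^2\sigma_{i-1}^2+\frac1n .
\end{equation}
Let $Q=[k/2,3k/2]^d$. The \emph{variance-matching policy} starts from $Y_0=0\in\R^d$ and acts as follows at step $i$.
\begin{enumerate}
\item Let $b_i$ be the vector $k\one+\lambda_iY_{i-1}$, clipped coordinatewise to $Q$.
\item Apply the rule $S^{b_i}$ to buyer $i$ to obtain a request $S_i$. Give the buyer the items of $S_i$ that are still in stock.
\item Put $\zeta_i=1_{S_i}-\E[1_{S_i}\mid\text{past}]$ and $Y_i=(1-\lambda_i/n)Y_{i-1}-\zeta_i$.
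\end{enumerate}
If the fluid constraints bind and there is no clipping or stock-out, then $Y_i$ is the inventory in excess of $k(1-i/n)\one$. In that case the CE heuristic corresponds to the gain $\lambda_i=n/(n-i+1)$. Our gain is larger than this in the early active steps and smaller in the late ones.

\begin{theorem}\label{thm:vm}
Fix $\eps\in(0,\frac14)$. Along any sequence of instances with $k\to\infty$ and $L\log^4(dk)=o(k)$, the expected welfare $\vvm$ of the variance-matching policy satisfies
\[
\frac{\vvm}{\mu}\ge1-\frac{\kappa_\eps+o(1)}{\sqrt k},\qquad
\kappa_\eps=\frac{\sqrt{\sigma_*^2+2\eps}}{(1-\eps)\sqrt{2\pi}}.
\]
\end{theorem}

\subsection{Comparison with the CE heuristic}
Let $d=1$. With $J$ units and $t$ arrivals left, the CE heuristic accepts the top $J/t$ fraction of the reward distribution, breaking ties at random. It matches the optimal policy to leading order in the regime of \cite{KM}. This fails in the worst case, since $(\pi/2-1)/\sqrt{2\pi}=0.2277\ldots>\kappa$.

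\begin{proposition}\label{prop:ce}
There are instances with $d=1$ on which the CE heuristic satisfies
\[
\frac{\vce}{\mu}\le1-\frac{\pi/2-1-o(1)}{\sqrt{2\pi k}}.
\]
\end{proposition}

\section{Key Ingredients in the Proofs of the Main Results}\label{sec:key}

This section shows that the sets requested by the policy are worth as much as the prophet's allocation, up to lower-order terms. Stock-outs are treated in Appendix \ref{app:vm}. Throughout, we assume the hypotheses of Theorem \ref{thm:vm} and rescale values so that $G(k\one)=k$. Implied constants depend only on $\eps$, and $k$ is large.

\begin{proposition}\label{prop:key}
Uniformly in $i\le n$, we have $\E G(b_i)\ge\mu-o(\sqrt k)$.
\end{proposition}

We use the parameters
\[
\Lambda=\log(dk),\qquad\eta=(L\Lambda/k)^{1/6},\qquad s=\eta\sqrt k,\qquad T=K\sqrt\Lambda,\qquad\mathcal E=\eta\sqrt{k\Lambda},
\]
where $K$ is a large constant depending on $\eps$. The hypothesis says that $\eta\sqrt\Lambda\to0$. Hence
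\begin{equation}\label{eq:param}
1\le s\le\mathcal E=o(\sqrt k),\qquad \frac{T\sqrt L}{s}=K\eta^2,\qquad\frac{T^2\sqrt L}{s}\le\eta .
\end{equation}
A quantity is \emph{negligible} if it is $O((dk)^{-2})$. We take $K$ large enough that $e^{-\eps T^2/8}$ is negligible.

\subsection{The budget process}
At the first active step $\sigma_{i-1}^2=(i-1)/n\ge\eps$. The active update $\sigma\mapsto((\sigma-1/n)^2+1/n)^{1/2}$ is increasing for $\sigma\ge1/n$ and does not decrease the value $\sqrt\eps$. Hence $\lambda_i\le\eps^{-1/2}$ for all $i$. Unrolling the recursions gives
\begin{equation}\label{eq:unroll}
Y_i=-\sum_{l\le i}m_{li}\zeta_l,\qquad0\le m_{li}\le1,\qquad\sum_{l\le i}m_{li}^2=n\sigma_i^2\le n,
\end{equation}
with deterministic $m_{li}$. For an active step $i$, therefore,
\begin{equation}\label{eq:match}
\lambda_iY_{i-1}=-\sum_{l<i}c_l\zeta_l,\qquad0\le c_l\le\eps^{-1/2},\qquad\sum_{l<i}c_l^2=n.
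\end{equation}
The last identity is the variance matching.

Freedman's inequality \cite{Freedman} says that a martingale started at zero, with increments bounded by $C$ and total conditional variance at most $V$, exceeds $y$ in absolute value with probability at most $2e^{-y^2/(2V+2Cy)}$. Each coordinate of $\zeta_l$ lies in $[-1,1]$ and has conditional variance at most $3k/(2n)$. So for any deterministic weights with $|c_l|=O(1)$ and $\sum c_l^2\le n$,
\begin{equation}\label{eq:tail}
P\Bigl(\Bigl|\sum c_l\zeta_l\Bigr|_\infty>y\Bigr)\le2d\,e^{-\Omega(y^2/(k+y))},\qquad
\E\Bigl|\sum c_l\zeta_l\Bigr|_\infty=O(\sqrt{k\Lambda}).
\end{equation}
It follows that $\E|b_i-k\one|_\infty=O(\sqrt{k\Lambda})$. Also, the clipping error $e_i=|b_i-k\one-\lambda_iY_{i-1}|_\infty$ has negligible mean.

For the analysis, apply the reference rule to every buyer as well. Call the resulting sets $S_i^0$, and put
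\[
\xi_i=1_{S_i^0}-p,\qquad W=-\sum_{i=1}^n\xi_i .
\]
Let $\gamma_1,\gamma_2,\dots$ be independent centered Gaussian vectors with the covariance of $\xi_1$, independent of the buyers and the policy. The bounds \eqref{eq:tail} also hold with $\xi_l$ or $\gamma_l$ in place of $\zeta_l$.

\subsection{The smoothed fluid value}
For $b\in Q$, \eqref{eq:dual} and concavity give $\frac k2|q^b|_1\le G(b)\le\frac{3k}2$. So $q^b$ lies in $\Pi=\{q\ge0:|q|_1\le3\}$. Define
\[
\rho(q)=k|q|_1+n\E u(q)-k,\qquad f(x)=\max_{q\in\Pi}\{-q\cdot x-\rho(q)\},
\]
and let $q(x)$ be a measurable maximizer. The function $f$ is convex and $3$-Lipschitz in $|\cdot|_\infty$. It satisfies $f(0)=0$, and $\nabla f(x)=-q(x)$ almost everywhere. Moreover,
\begin{equation}\label{eq:f}
G(k\one+x)=k-f(x)\ \text{ if }k\one+x\in Q,\qquad\rho(q(x))\le6|x|_\infty\ \text{ for all }x.
\end{equation}

Let $r(q)=u(q)-v(S^0)+q\cdot1_{S^0}\ge0$. This is what a buyer could gain at prices $q$ by leaving the reference set. We have
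\begin{equation}\label{eq:rho}
\rho(q)=n\E r(q)+q\cdot(k\one-np),
\end{equation}
and both terms are nonnegative. The function $r$ vanishes at $q^{k\one}$ and is $1$-Lipschitz in $|\cdot|_1$. Hence $0\le r\le6$ on $\Pi$.

Let $Z$ be a standard Gaussian vector in $\R^d$, independent of everything else. Put
\[
\tf(x)=\E f(x+sZ),\qquad H(x)=\nabla^2\tf(x)\succeq0.
\]
Then $\tf\ge f$, and $\tf$ is also $3$-Lipschitz in $|\cdot|_\infty$. Convexity gives a Taylor expansion with a small \emph{relative} error. This is what allows $d$ to be large.

\begin{lemma}\label{lem:taylor}
Let $R(x,y)=\tf(x+y)-\tf(x)-\nabla\tf(x)\cdot y-\frac12y^\top H(x)y$. Then $|R(x,y)|=O(|y|^2)$ for all $x,y$. If $|y|\le T\sqrt L$, then
\[
|R(x,y)|\le O(\eta)\,y^\top H(x)y+O((dk)^{-2})\,|y|^2 .
\]
\end{lemma}

\begin{proof}
Let $e=y/|y|$, and let $Z^\perp$ be the component of $Z$ orthogonal to $e$. The function $t\mapsto\E f(x+te+sZ^\perp)$ is convex and $3$-Lipschitz. Its second derivative is therefore a positive measure $\nu$ of mass at most $6$, and
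\[
e^\top H(x+te)e=\frac1s\int\phi\Bigl(\frac{z-t}{s}\Bigr)\nu(dz).
\]
This is $O(1)$, which gives the first claim. Now let $0\le t\le T\sqrt L$. For $|z|\le Ts$, the ratio $\phi((z-t)/s)/\phi(z/s)$ is $1+O(\eta)$ by \eqref{eq:param}. For $|z|>Ts$, both densities are at most $\phi(T-1)$, which is negligible. Integrating twice in $t$ gives the second claim.
\end{proof}

\subsection{The prophet's performance}

\begin{lemma}\label{lem:prophet}
$\mu\le k-\E\tf(W)+O(\mathcal E)$.
\end{lemma}

\begin{proof}
Since $\sum_i1_{S^0_i}=np-W$, the bound \eqref{eq:weak} equals
\begin{equation}\label{eq:weak2}
\sum_iv_i(S_i^0)+q\cdot(k\one-np)+q\cdot W+\sum_ir_i(q).
\end{equation}
We evaluate it at $\hat q=q(W+sZ)$.

Let $0\le\psi\le6$ be measurable and $|y|\le T\sqrt L$. On $\{z:y\cdot z\le Ts|y|\}$, the density of $y+sZ$ is at most $e^{T|y|/s}\le e^\eta$ times that of $sZ$. The vector $y+sZ$ falls outside this set with probability at most $P(N>T-1)$. Thus
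\begin{equation}\label{eq:privacy}
\E\psi(y+sZ)\le e^\eta\,\E\psi(sZ)+O((dk)^{-2})\,1\{y\ne0\}.
\end{equation}

Let $W^{(i)}$ be $W$ with $\xi_i$ replaced by an independent copy. Then $|W-W^{(i)}|\le\sqrt{2L}$, and $P(W\ne W^{(i)})\le2P(S^0\ne\emptyset)\le2dk/n$. Conditioning on everything except $Z$ and applying \eqref{eq:privacy} gives
\[
\sum_i\E r_i(\hat q)\le e^\eta\sum_i\E r_i\bigl(q(W^{(i)}+sZ)\bigr)+o(1).
\]
The price $q(W^{(i)}+sZ)$ is independent of $r_i$ and has the law of $\hat q$. Taking expectations in \eqref{eq:weak2} and using \eqref{eq:rho}, we obtain
\begin{align*}
\mu&\le k+\E[\hat q\cdot W+\rho(\hat q)]+O(\eta)\E\rho(\hat q)+o(1)\\
&=k-\E\tf(W)-s\E[\hat q\cdot Z]+O(\eta)\E\rho(\hat q)+o(1).
\end{align*}
Finally, $s|\E[\hat q\cdot Z]|\le3s\E|Z|_\infty=O(\mathcal E)$, and $\E\rho(\hat q)=O(\sqrt{k\Lambda})$ by \eqref{eq:tail} and \eqref{eq:f}.
\end{proof}

\subsection{Changes of rule carry little curvature}
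The rules $S^b$ and $S^0$ may disagree on most buyers even when $b$ is close to $k\one$. The next lemma shows that the resulting noise has little effect on $\tf$.

\begin{lemma}\label{lem:flat}
Let $b\in Q$. Apply $S^b$ and $S^0$ to the same buyer, and put $g=1_{S^b}-1_{S^0}$. For every $x\in\R^d$,
\[
n\E[g^\top H(x)g]\le O(\eta^2)\bigl(|x|_\infty+|b-k\one|_\infty+s\sqrt\Lambda\bigr)+O\bigl(1/(dk)\bigr).
\]
\end{lemma}

\begin{proof}
Let $\Delta=v(S^b)-v(S^0)$. Each of the two sets maximizes surplus at its own prices, so $q^b\cdot g\le\Delta\le q^{k\one}\cdot g$. Hence $|\Delta-q\cdot g|\le6$ for $q\in\Pi$. For fixed $g$ and $\Delta$, Gaussian integration by parts and $\E_Z[g\cdot Z]=0$ give
\[
g^\top H(x)g=\frac1s\,\E_Z\bigl[(\Delta-q(x+sZ)\cdot g)\,(g\cdot Z)\bigr].
\]
Split the expectation according to whether $|g\cdot Z|\le T|g|$. Since $|g|\le\sqrt{2L}$, \eqref{eq:param} yields
\begin{equation}\label{eq:flat1}
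g^\top H(x)g\le O(\eta^2)\,\E_Z|\Delta-q(x+sZ)\cdot g|+O((dk)^{-2})\,1\{g\ne0\}.
\end{equation}

Now fix $q\in\Pi$ and average over the buyer. We have $\Delta-q\cdot g\le r(q)$ and $r(q)\ge0$, so $|\Delta-q\cdot g|\le2r(q)-(\Delta-q\cdot g)$. Also,
\[
n\E[\Delta-q\cdot g]\ge G(b)-k-q\cdot(b-np)\ge-6|b-k\one|_\infty-q\cdot(k\one-np).
\]
By \eqref{eq:rho}, it follows that
\[
n\E|\Delta-q\cdot g|\le2\rho(q)+6|b-k\one|_\infty .
\]
Insert this in \eqref{eq:flat1}, and use \eqref{eq:f} and $nP(g\ne0)\le3dk$.
\end{proof}

\subsection{Comparison of the policy with the prophet}

\begin{proof}[Proof of Proposition \ref{prop:key}]
If $i$ is not active, then $G(b_i)=k\ge\mu$. So let $i$ be active, and write $X=\lambda_iY_{i-1}=-\sum_{l<i}c_l\zeta_l$ as in \eqref{eq:match}. The Gaussian vector $\Gamma=\sum_{l<i}c_l\gamma_l$ has the same covariance as $W$. Define
\[
U_l=-\sum_{h<l}c_h\zeta_h+\sum_{l<h<i}c_h\gamma_h,
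\]
so that
\begin{equation}\label{eq:hybrid}
\E\tf(X)-\E\tf(\Gamma)=\sum_{l<i}\E\bigl[\tf(U_l-c_l\zeta_l)-\tf(U_l+c_l\gamma_l)\bigr].
\end{equation}

\emph{Step 1: expansion.} Put
\[
A_l=\tfrac12c_l^2\,\E[\gamma_l^\top H(U_l)\gamma_l],\qquad
A_l'=\tfrac12c_l^2\,\E[\zeta_l^\top H(U_l)\zeta_l].
\]
Condition on the past before step $l$ and on $(\gamma_h)_{h>l}$. Then $U_l$ is fixed, while $\zeta_l$ and $\gamma_l$ are centered, with mean squared norm $O(dk/n)$. We always have $|c_l\zeta_l|\le T\sqrt L$.

For the Gaussian term, $\E|\gamma_l|^2\le L$. Jensen's inequality in an eigenbasis gives $\E e^{|\gamma_l|^2/(4L)}\le\sqrt2$, so $P(|c_l\gamma_l|>T\sqrt L)\le\sqrt2e^{-\eps T^2/4}$. Since $\E|\gamma_l|^4\le3(\E|\gamma_l|^2)^2$, the Cauchy--Schwarz inequality shows that this event carries a negligible fraction of $\E|\gamma_l|^2$. Lemma \ref{lem:taylor} now gives
\begin{align}
\E[\tf(U_l+c_l\gamma_l)-\tf(U_l)]&=(1+O(\eta))A_l+O\bigl(c_l^2/(ndk)\bigr),\label{eq:A}\\
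\E[\tf(U_l-c_l\zeta_l)-\tf(U_l)]&=(1+O(\eta))A'_l+O\bigl(c_l^2/(ndk)\bigr).\label{eq:Aprime}
\end{align}

\emph{Step 2: total curvature.} Let $t_l=\frac1n\sum_{l<h<i}c_h^2$. The Gaussian parts of $U_l+c_l\gamma_l$ and $U_l$ have the laws of $\sqrt{t_{l-1}}\,\Gamma$ and $\sqrt{t_l}\,\Gamma$. So the left side of \eqref{eq:A} is at most $3(\sqrt{t_{l-1}}-\sqrt{t_l})\E|\Gamma|_\infty$. Summing over $l$ gives
\[
\sum_lA_l=O(\sqrt{k\Lambda}).
\]

\emph{Step 3: change of rule.} With $g_l=1_{S_l}-1_{S_l^0}$, we have $\zeta_l=\xi_l+g_l-\E[g_l\mid\text{past}]$. The vector $\xi_l$ is independent of $U_l$ and has the covariance of $\gamma_l$. Since $H\succeq0$,
\[
A_l'\le(1+\eta)A_l+\tfrac12(1+\eta^{-1})c_l^2\,\E[g_l^\top H(U_l)g_l].
\]
Apply Lemma \ref{lem:flat} conditionally, with $x=U_l$ and $b=b_l$. By \eqref{eq:tail}, the last expectation is $O(\eta^2\sqrt{k\Lambda}/n)$. Since $\sum c_l^2=n$, we get $\sum A_l'\le\sum A_l+O(\mathcal E)$. Together with \eqref{eq:hybrid}--\eqref{eq:Aprime}, this gives
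\[
\E\tf(X)\le\E\tf(\Gamma)+O(\mathcal E).
\]

\emph{Step 4: conclusion.} Repeat Steps 1 and 2 for $W$, with $n$ unit weights and with $\xi_l$ in place of $\zeta_l$. Now $A_l'=A_l$, so $|\E\tf(W)-\E\tf(\Gamma)|=O(\mathcal E)$. By \eqref{eq:f}, the inequality $f\le\tf$ and Lemma \ref{lem:prophet},
\[
\E G(b_i)\ge k-\E\tf(X)-3\E e_i\ge k-\E\tf(W)-O(\mathcal E)\ge\mu-O(\mathcal E).\qedhere
\]
\end{proof}

\section{Concluding Remarks}\label{sec:end}

When bundles are small compared with the supply, the prophet can do essentially no better than a fluid planner whose budget is perturbed by the demand noise. An online policy can afford a perturbation of the same size at every moment, and can use it to correct its inventory. This leads to \eqref{eq:ode}. When bundles are large, the prophet's adjustments can be tied to the exact set of buyers, and adaptivity gives no first-order gain in the worst case.

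Three questions are left open here. The first is the optimal coefficient when $L$ is of order $k$. The second is the optimal coefficient for matching with many offline vertices, where $L=1$. The third is the sharp loss for valuations with complements, as in network revenue management.

\appendix

\section{Proofs of results in Section \ref{sec:opt}}

\subsection{Proof of Theorem \ref{thm:small}}
Apply Theorem \ref{thm:vm} to instances whose ratios are within $1/k$ of $\CR_k(d,L)$, and then let $\eps\downarrow0$. This proves the first claim. Suppose that $L\to\infty$, and fix $d_0$. For large $k$, the instance of Proposition \ref{prop:hard} on $d_0$ items is admissible once we add worthless items. Hence $\liminf\sqrt k\,(1-\CR_k(d,L))\ge\kappa-\delta_{d_0}$. Let $d_0\to\infty$. \qed

\subsection{Proof of Proposition \ref{prop:hard}}
Split $\R$ into $d$ intervals of equal Gaussian probability. Let $c_1>\dots>c_d$ be the conditional means of $N$ on these intervals, and put $B=c_1=-c_d$. Take $n=k^2$. Each buyer is of one of the following kinds.
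\begin{itemize}
\item For each $j\le d$, with probability $(k-B\sqrt k)/n$ the buyer is \emph{dedicated} to $j$, with $v(S)=1\{j\in S\}$.
\item For each $1\le m<d$, with probability $(c_m-c_{m+1})\sqrt k/n$ the buyer is \emph{flexible of size $m$}, with $v(S)=\min\{|S|,m\}$.
\item Otherwise $v=0$.
\end{itemize}
We say that a dedicated buyer requests its item, and that a flexible buyer of size $m$ requests $m$ items chosen by the seller. If $D_j$ is the number of requests for $j$, then serving as many requests as possible gives welfare $dk-\sum_j(k-D_j)^+$.

\subsubsection*{Step 1: the prophet}
Write the number of buyers dedicated to $j$ as $k-(B+W_j)\sqrt k$. As $k\to\infty$, the $W_j$ converge in law to independent standard normals $N_j$, and their second moments are bounded. Order them as $W_{(1)}\ge\dots\ge W_{(d)}$, and let each flexible buyer of size $m$ request the first $m$ items in this order.

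The item of rank $\ell$ receives $(c_\ell+B)\sqrt k$ flexible requests, up to an error of mean absolute value $O(k^{1/4})$. For that item, $k-D_j$ is $(W_{(\ell)}-c_\ell)\sqrt k$ up to the same error. Thus
\begin{equation}\label{eq:hardprophet}
\mu\ge dk-d\sqrt k\,(\delta_d+o(1)),\qquad\delta_d:=\frac1d\sum_{\ell=1}^d\E|N_{(\ell)}-c_\ell|.
\end{equation}
The number $\delta_d$ is the expected Wasserstein-$1$ distance between the empirical law of $N_1,\dots,N_d$ and the uniform law on $\{c_\ell\}$. Both converge to the standard normal law in this distance, the first in mean. So $\delta_d\to0$.

\subsubsection*{Step 2: a constraint on online policies}
Fix a policy. If a flexible buyer of size $m$ receives a set $A$, choose its request at that time to be an $m$-set that contains $A$ or is contained in $A$. Each buyer's value is then the number of requested items it receives. So the welfare is at most $dk-\sum_j(k-D_j)^+$.

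Given the past, write the probability that buyer $i$ requests $j$ as $(k+\alpha_{ij}\sqrt k)/n$. Then
\[
B\one+\alpha_i=\sum_{m<d}(c_m-c_{m+1})z_m
\]
for some vectors $z_m\in[0,1]^d$ with $|z_m|_1=m$. Any $\ell$ entries of this vector sum to at most
\[
\sum_{m<d}(c_m-c_{m+1})\min\{m,\ell\}=\sum_{j\le\ell}(c_j+B),
\]
with equality for $\ell=d$. So $\alpha_i$ is majorized by $c$. In particular $|\alpha_{ij}|\le B$. By Karamata's and Jensen's inequalities, every convex $\psi$ satisfies
\begin{equation}\label{eq:major}
\frac1d\sum_j\psi(\alpha_{ij})\le\frac1d\sum_j\psi(c_j)\le\E\psi(N).
\end{equation}

\subsubsection*{Step 3: a potential function}
Fix $\eps>0$. For $t\in[0,1]$ put $\bar\sigma(t)=\sigma(t+\eps)$. Let $R$ solve $R'=-R/\bar\sigma$ with $R(1)=(\bar\sigma(1)^2+\eps^2)^{1/2}$. Define
\[
\beta=\sqrt{R^2-\bar\sigma^2},\qquad\theta=\beta/\bar\sigma .
\]
The function $\beta$ is smooth and decreasing, with $\beta(1)=\eps$. By \eqref{eq:ode}, $(\beta^2)'=-2\beta^2/\bar\sigma-1$. Therefore
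\[
\beta'+\frac1{2\beta}=-\theta,\qquad\sqrt{1+\theta^2}=-R'.
\]
Let $V(t,y)=\E(y+\beta(t)N)^+$. With $z=y/\beta(t)$, we have $V_t=\beta'\phi(z)$, $V_y=\Phi(z)$ and $V_{yy}=\phi(z)/\beta$. For every real $\alpha$,
\begin{equation}\label{eq:hjb}
V_t+\tfrac12V_{yy}-\alpha V_y=-\E[(\alpha+\theta N)1\{N>-z\}]\ge-\E(\alpha+\theta N)^+.
\end{equation}

Let $y_{ij}\sqrt k$ be $ik/n$ minus the number of requests for $j$ among the first $i$ buyers. Given the past, the increment $y_{ij}-y_{i-1,j}$ has mean $-\alpha_{ij}/n$, second moment $(1+o(1))/n$ and third absolute moment $O(1/(n\sqrt k))$. These estimates are uniform over policies. The derivatives of $V$ of orders one to three are bounded. By Taylor's formula and \eqref{eq:hjb}, the conditional mean increment of $V(i/n,y_{ij})$ is at least
\[
-\frac1n\Bigl(\E_N\bigl(\alpha_{ij}+\theta(i/n)N\bigr)^++o(1)\Bigr).
\]
By \eqref{eq:major}, the average over $j$ of the expectation here is at most $\phi(0)\sqrt{1+\theta(i/n)^2}=-\phi(0)R'(i/n)$. Summing over $i$ gives
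\[
\frac1d\sum_j\E V(1,y_{nj})\ge\phi(0)\bigl(\beta(0)-R(0)+R(1)\bigr)-o(1).
\]
Now $\beta(0)\ge R(0)-\sigma(\eps)$, $R(1)\ge\sigma_*$ and $V(1,y)\le y^++\eps\phi(0)$. Hence
\[
\frac1d\sum_j\E y_{nj}^+\ge\phi(0)\bigl(\sigma_*-\sigma(\eps)-\eps\bigr)-o(1).
\]
Since $y_{nj}\sqrt k=k-D_j$ and $\eps$ is arbitrary, $\vdp\le dk-d\sqrt k\,(\kappa-o(1))$. Dividing by \eqref{eq:hardprophet} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:large}}
The guarantee follows from Lemma \ref{lem:static}. For the hard instance we may assume $d=L$, so that $d/(k\log k)\to\infty$. Flexible buyers will again absorb the fluctuations of the other buyers, but only when the choices made for those buyers form a codeword.

Fix $B>1$ and $\eps\in(0,\frac14)$. Constants in this proof may depend on both. Put
\[
n=\lceil k/\eps\rceil,\qquad h=\lceil\eps n\rceil,\qquad p=(k-B\sqrt k)/n,\qquad M=\lceil n^{7/\eps}\rceil.
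\]
Then $p\to\eps$. Let $N_\eps$ be a centered normal variable of variance $1-\eps$.

\subsubsection*{Step 1: a code}
There are $n^3$ \emph{types} and $M$ \emph{labels}. A \emph{symbol} is a pair of a type and a label. A \emph{pool} is a set of $n$ types, and a \emph{word} is a set of $n$ symbols with distinct types. For each pool $\mathcal P$, form a codeword $c(\mathcal P)$ by giving its types independent uniform labels.

Two given codewords share at least $h$ symbols with probability at most $2^nM^{-h}\le2^nn^{-7n}$. There are at most $n^{6n}$ pairs. So we can fix the codewords so that any two share fewer than $h$ symbols.

\subsubsection*{Step 2: the instance}
For each symbol $z$, form a bundle $A(z)\subseteq[d]$ by including each item independently with probability $p$. For a word $w$ and a real $y$, define
\[
\ell_j(w)=\frac{\#\{z\in w:j\in A(z)\}-np}{\sqrt k},\qquad C(\mathcal P,y)=\{j:\ell_j(c(\mathcal P))\le y\}.
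\]
Each buyer draws a uniform type $\vartheta$. Independently, with probability $2B\sqrt k/n$ the buyer is \emph{flexible}. It then draws $y$ uniformly from $[-B,B]$ and has
\[
v(S)=\max_{\mathcal P}|S\cap C(\mathcal P,y)|.
\]
Otherwise the buyer is \emph{rigid}, with $v(S)=\max_{m\le M}|S\cap A(\vartheta,m)|$. All these valuations are XOS. We let the policy see each buyer's draws on arrival, which can only help it.

With probability tending to one, the bundles have the following properties.
\begin{enumerate}
\item[(i)] For every word $w$,
\[
\frac1d\sum_j1\{\ell_j(w)\le0\}\min\{B-\ell_j(w),2B\}\ge\frac B2+\E\min\{N_\eps^-,B\}-\eps.
\]
\item[(ii)] For all words $w,w'$ with $|w\cap w'|<2h$ and all $y$,
\[
\frac1d\#\{j:\ell_j(w)\le0,\ \ell_j(w')\le y\}\le\frac12P(N_\eps\le y)+2\eps.
\]
\end{enumerate}
To see this, note that each left side is an average of $d$ bounded i.i.d.\ variables. By the central limit theorem, the mean in (i) tends to $B/2+\E\min\{N_\eps^-,B\}$. In (ii), the pair $(\ell_j(w),\ell_j(w'))$ is asymptotically normal, with correlation between $0$ and $2\eps+o(1)$. In this range, the derivative of the bivariate normal distribution function with respect to the correlation is at most $1/2$. So the mean in (ii) is at most $\frac12P(N_\eps\le y)+\eps+o(1)$, uniformly in $w,w',y$.

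By Hoeffding's inequality, each condition fails with probability $e^{-\Omega(d)}$. There are $e^{O(n\log n)}$ words, and it suffices to check the $n+1$ values of $y$ that $\ell_j$ can take. Since $d/(n\log n)\to\infty$, a union bound proves the claim.

\subsubsection*{Step 3: online policies}
Fix bundles satisfying (i) and (ii), and fix a policy. Say that each buyer requests a bundle attaining the maximum in its valuation of the set it receives. If $D_j$ counts the requests for $j$, the welfare is at most $dk-\sum_j(k-D_j)^+$. The request of a rigid buyer determines a symbol. Give a flexible buyer of type $\vartheta$ the symbol $(\vartheta,1)$. Let $w$ be the set of the buyers' symbols.

We claim that with probability $1-o(1)$, $w$ is a word and $|w\cap c(\mathcal P)|<2h$ for every pool $\mathcal P$. The types are distinct with probability at least $1-1/n$. Fix a set $I$ of $h$ arrival positions. If the symbols in these positions are distinct, at most one codeword contains them all, and it is determined at time $\max I$. The probability that at least $h$ later buyers have types in its pool is at most $2^nn^{-2h}$. If a codeword shares $2h$ symbols with the word $w$, this event occurs for the first $h$ positions of agreement. A union bound over $I$ gives probability at most $4^nn^{-2h}=o(1)$, which proves the claim.

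On the event in the claim, let $J=\{j:\ell_j(w)\le0\}$. Let flexible buyer $i$ request $C(\mathcal P_i,y_i)$. Then
\begin{align*}
\sum_j(k-D_j)^+&\ge\sqrt k\sum_{j\in J}(B-\ell_j(w))-\sum_{i\text{ flexible}}|J\cap C(\mathcal P_i,y_i)|\\
&\ge d\sqrt k\Bigl(\frac B2+\E\min\{N_\eps^-,B\}-\eps\Bigr)-d\sum_{i\text{ flexible}}\Bigl(\frac12\Phi\Bigl(\frac{y_i}{\sqrt{1-\eps}}\Bigr)+2\eps\Bigr).
\end{align*}
The last sum has mean $2B\sqrt k\,(\frac14+2\eps)$. The last line is always at most $O(d\sqrt k)$, and the left side is nonnegative. So the exceptional event costs only $o(d\sqrt k)$, and
\begin{equation}\label{eq:codeonline}
\vdp\le dk-d\sqrt k\,\bigl(\E\min\{N_\eps^-,B\}-5B\eps-o(1)\bigr).
\end{equation}

\subsubsection*{Step 4: the prophet}
Suppose that the types are distinct, and let $\mathcal P$ be their pool. Let each rigid buyer request the bundle of its symbol in $c(\mathcal P)$, and let flexible buyer $i$ request $C(\mathcal P,y_i)$. Write $\ell_j=\ell_j(c(\mathcal P))$. Then
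\[
k-D_j=\sqrt k\,(B-\ell_j)-D_j'+D_j''.
\]
Here $D_j'$ counts the flexible requests for $j$. The term $D_j''$ counts the flexible buyers whose symbol in $c(\mathcal P)$ has a bundle containing $j$.

Given the types and bundles, $D_j'$ is binomial, with mean $\sqrt k\min\{(B-\ell_j)^+,2B\}$ and variance $O(\sqrt k)$. Averaged over the bundles too, $D_j''$ has mean $2Bp\sqrt k$. Repeated types cost at most $dk/n=O(d)$ in expectation. Hence the mean of the nonnegative quantity $dk-\mu$ over the bundles is at most
\[
d\sqrt k\,\bigl(\E(N_\eps-B)^++2B\eps+o(1)\bigr).
\]
By Markov's inequality, $dk-\mu$ is at most twice this bound with probability at least $1/2$. So some choice of bundles has this property as well as (i) and (ii). With \eqref{eq:codeonline}, this gives
\[
\liminf_{k\to\infty}\sqrt k\,(1-\CR_k(d,L))\ge\E\min\{N_\eps^-,B\}-2\E(N_\eps-B)^+-9B\eps.
\]
Let $\eps\downarrow0$ and then $B\to\infty$. The right side tends to $1/\sqrt{2\pi}$. \qed

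\section{Proofs of results in Section \ref{sec:vm}}\label{app:vm}

\subsection{Proof of Theorem \ref{thm:vm}}
We keep the normalization and notation of Section \ref{sec:key}. By Proposition \ref{prop:key}, the requested sets have expected total value
\begin{equation}\label{eq:requested}
\sum_i\E v_i(S_i)=\frac1n\sum_i\E G(b_i)\ge\mu-o(\sqrt k).
\end{equation}
It remains to bound the value lost to stock-outs.

\subsubsection*{Step 1: the final variance}
On the active steps, \eqref{eq:gain} reads
\[
\sigma_i^2=\sigma_{i-1}^2+\frac{1-2\sigma_{i-1}}n+\frac1{n^2}.
\]
This is an Euler scheme for $z'=1-2\sqrt z$ on $[\eps,1-\eps]$ with $z(\eps)=\eps$. It converges, because the right side is Lipschitz on $z\ge\eps$. The right side is also decreasing in $z$, so the distance between two solutions does not increase. Since $0\le\sigma(\eps)^2\le\eps$, we get $z(1-\eps)\le\sigma(1-\eps)^2+\eps$. The final inactive steps add $\eps+o(1)$. Hence
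\begin{equation}\label{eq:finalvar}
\sigma_n^2\le\sigma_*^2+2\eps+o(1).
\end{equation}

\subsubsection*{Step 2: the final shortage}
We claim that, uniformly in $j$,
\begin{equation}\label{eq:short}
\E Y_{nj}^-\le\bigl(\sigma_n\phi(0)+o(1)\bigr)\sqrt k.
\end{equation}
Fix $\delta>0$ and let $\psi(y)=\E(y+\delta N)^+$. This function is convex, has bounded second and third derivatives, and lies between $y^+$ and $y^++\delta$. By \eqref{eq:unroll}, $-Y_{nj}/\sqrt k=\sum_lm_{ln}\zeta_{lj}/\sqrt k$. Replace the variables $\zeta_{lj}/\sqrt k$ by independent $N(0,1/n)$ variables one at a time, as in \eqref{eq:hybrid}.

The conditional variance of $\zeta_{lj}/\sqrt k$ is at most $b_{lj}/(nk)$. Since $\psi''\ge0$, the second-order terms exceed their Gaussian counterparts by at most $O_\delta(1)\sum_l\E(b_{lj}-k)^+/(nk)=o(1)$ in total. The third-order terms sum to $O_\delta(k^{-1/2})$. So $\E\psi(-Y_{nj}/\sqrt k)\le\E\psi(\sigma_nN)+o(1)$. Letting $\delta\downarrow0$ proves \eqref{eq:short}.

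\subsubsection*{Step 3: early stock-outs}
Let $D_{ij}$ be the number of requests for $j$ among the first $i$ buyers. Put $\bar e=\frac1n\sum_le_l$, which has negligible mean. Since $\E[1_{S_l}\mid\text{past}]\le b_l/n$,
\[
1_{S_l}\le\frac{k+e_l}{n}\one-(Y_l-Y_{l-1}).
\]
Summing over $l$ gives
\begin{equation}\label{eq:demand}
D_{ij}\le\frac{ik}{n}-Y_{ij}+\bar e.
\end{equation}
If some item is sold out at a step $i\le(1-\eps)n$, then $|Y_{i-1}|_\infty+\bar e\ge\eps k$. This has negligible probability, by \eqref{eq:tail} and Markov's inequality. Given the past, the expected value requested at step $i$ is $G(b_i)/n\le3k/(2n)$. So these steps lose $o(1)$ in total.

\subsubsection*{Step 4: late stock-outs}
There are at least $\eps n$ steps with $i>(1-\eps)n$, and they all use the rule $S^0$. Let $a$ be a clause attaining $v(S^0)$, and put $\omega_j=\E[a_j1\{j\in S^0\}]$. Then $n\sum_j\omega_j=k$. Let $\tau_j$ be the number of late steps at which $j$ is sold out. The current buyer is independent of the stock, so the XOS property bounds the expected late loss by $\sum_j\omega_j\E\tau_j$.

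Suppose first that $np_j<(1-\eps)k$. Each late step then improves \eqref{eq:demand} by at least $\eps k/n$. So $D_{nj}\le k-\eps^2k-Y_{nj}+\bar e$, and $P(\tau_j>0)$ is negligible. Such items contribute $o(1)$ in total.

Suppose next that $np_j\ge(1-\eps)k$. The expected number of late requests for $j$ that find it sold out is $p_j\E\tau_j$. By \eqref{eq:demand},
\[
p_j\E\tau_j\le\E(D_{nj}-k)^+\le\E Y_{nj}^-+\E\bar e.
\]
Using \eqref{eq:finalvar} and \eqref{eq:short}, we conclude that
\[
\sum_j\omega_j\E\tau_j\le\frac{\max_j\E Y_{nj}^-}{1-\eps}+o(1)\le(\kappa_\eps+o(1))\sqrt k.
\]

Together with \eqref{eq:requested}, this gives $\vvm\ge\mu-(\kappa_\eps+o(1))\sqrt k$. Lemma \ref{lem:static} gives $\mu\ge k-\sqrt k$, and the theorem follows. \qed

\subsection{Proof of Proposition \ref{prop:ce}}
Let $n=k^2$. Let each reward be $1$ with probability $k/n$, and $1/k$ otherwise. Then $\mu\ge\E\min\{\mathrm{Bin}(n,k/n),k\}\ge k-\phi(0)\sqrt k$.

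As observed in \cite{KM}, the acceptance times of the CE heuristic form a uniform $k$-subset of the arrivals. So the inventory $J_t$ with $t$ arrivals left is hypergeometric. If $t/n\to\tau\in(0,1)$, then $(k-nJ_t/t)/\sqrt k$ converges in law to $N(0,(1-\tau)/\tau)$. By Fatou's lemma, the expected number of rejected unit rewards is
\[
\sum_{t=1}^n\E\Bigl(\frac kn-\frac{J_t}t\Bigr)^+\ge(1-o(1))\,\phi(0)\sqrt k\int_0^1\sqrt{\frac{1-\tau}{\tau}}\,d\tau=(1-o(1))\,\frac\pi2\phi(0)\sqrt k.
\]
The expected number of unit rewards is $k$, and the small rewards contribute at most $1$. Thus $\vce\le k-(\pi/2-o(1))\phi(0)\sqrt k$. Dividing by the bound on $\mu$ proves the claim. \qed

\end{document}
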